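\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gF}{\overline{\nabla F}}
\allowdisplaybreaks

\title{A Short Convergence Proof for the Distributed Stochastic Gradient Method on Non-Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
George, Yang, Bai and Gurram proved that a distributed stochastic gradient method with two diminishing step-sizes drives the network-averaged gradient to zero in mean square on non-convex problems. We give a short, direct proof of their theorem. It consists of an induction for the consensus error, a telescoping sum for the objective, and a telescoping sum for the cube of the gradient norm. The last sum replaces both the Hessian estimates of the original proof and the crossing arguments used in later work on stochastic gradients. No martingale convergence theorem is needed. The proof allows more step-sizes, uses no second derivatives, and controls the supremum of the gradient over all future iterations, so almost sure convergence follows as well.
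\end{abstract}

\section{Introduction}

When training data are spread over many devices, collecting them in one place may be too costly or may violate privacy. An alternative is to let every device keep its own model, improve it by stochastic gradient descent (SGD) on local data, and repeatedly move it toward the models of its neighbors. The objectives met in learning are usually non-convex, so the basic guarantee to ask of such a scheme is that the devices come to agree and that the gradient of the total loss vanishes.

George, Yang, Bai and Gurram~\cite{GYBG} obtained this guarantee in mean square for a method in which both the gradient step and the consensus step decay. Their proof uses a penalized objective with a growing penalty, of the kind studied by Zeng and Yin~\cite{ZY}, together with three imported lemmas on sequences. To pass from a lower limit to a limit it expands the squared gradient norm to second order, as Bottou, Curtis and Nocedal~\cite{BCN} do for centralized SGD, and for this it assumes Lipschitz Hessians. The event-triggered extension~\cite{GG} follows the same plan.

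Other analyses of distributed non-convex SGD include~\cite{BJ,TT,Lian,WP}. For the recursion considered here, Swenson, Murray, Poor and Kar~\cite{SMPK} prove almost sure convergence by the ODE method. They allow more step-sizes and nonsmooth losses, but require outward-pointing gradients at infinity and a condition on the critical values. Neither is assumed in~\cite{GYBG}.

In the centralized case it is known that Hessians can be avoided. Bertsekas and Tsitsiklis~\cite{BT} proved almost sure convergence with Lipschitz gradients. Orabona~\cite{Orabona} simplified the proof by combining martingale convergence with a lemma on sequences that descends from~\cite{AIS,Mairal}. Li and Milzarek~\cite{LM} gave a general theorem that also covers convergence in expectation. These arguments proceed by contradiction: they select the times at which the gradient norm crosses between two levels and show that infinitely many crossings are impossible. Recent work still relies on this step~\cite{Louzi,ML}. The shortest route to the theorem of~\cite{GYBG} that we can assemble from the literature is a consensus bound, then descent at the network average, then one of these crossing results.

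This paper does three things.
\begin{enumerate}
\item It replaces the crossing argument by one summation of the tangent-line inequality $x^3-y^3\le 3x^2(x-y)$.
\item It gives a complete proof of the main theorem of~\cite{GYBG} (Theorem~5 there) with no penalized objective, no Hessian and no imported convergence lemma.
\item It obtains from the same computation a maximal inequality, and hence almost sure convergence, without martingale theory.
\end{enumerate}
The first two steps of the proof are standard. The consensus bound is an induction of Chung's type~\cite{Chung}, and descent at the average appears in~\cite{TT,Lian,WP}, among others. The cube is borrowed from control theory. Tao's variant of Barb\u{a}lat's lemma~\cite{Tao} says that a square-integrable function with bounded derivative tends to zero, and differentiating the cube is a known device in that setting; see also~\cite[Lemma~6]{FW}. Our contribution is to apply it along each sample path of the discrete algorithm, which we have not found in the SGD literature.

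\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\otimes$ for the Kronecker product, and $\mathbf{1}_n$ for the all-ones vector. An undirected graph on $n$ nodes has adjacency matrix $[a_{ij}]$ and Laplacian $\Lap$. The second smallest and the largest eigenvalue of $\Lap$ are $\lambda$ and $\sigma$. The matrix $\J=\frac1n\mathbf{1}_n\mathbf{1}_n^\top\otimes I_d$ is the orthogonal projection that replaces each of the $n$ blocks of a vector in $\R^{nd}$ by their mean.

\section{Distributed Machine Learning}

There are $n\ge2$ agents. Agent $i$ holds samples $\bm\xi_i^1,\dots,\bm\xi_i^{m_i}$, and a parameter $\bm w\in\R^d$ incurs the loss $\ell(\bm w,\bm\xi)$ on a sample $\bm\xi$. With the local risks $f_i(\bm w)=m_i^{-1}\sum_j\ell(\bm w,\bm\xi_i^j)$, the common task is
\begin{equation}\label{eq:problem}
\min_{\bm w\in\R^d} f(\bm w),\qquad f=\sum_{i=1}^n f_i .
\end{equation}
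The analysis does not use the finite-sum form of $f_i$. For a stacked vector $\w=(\bm w_1,\dots,\bm w_n)\in\R^{nd}$, put
\[
F(\w)=\sum_{i=1}^n f_i(\bm w_i),\qquad \gF(\w)=\J\nabla F(\w).
\]
The stationarity measure of~\cite{GYBG} is $\|\gF(\w)\|^2$, which equals $\frac1n\|\sum_i\nabla f_i(\bm w_i)\|^2$.

\section{Distributed SGD}

At time $k$, agent $i$ draws a stochastic gradient $\g_i(k)$ of $f_i$ at its estimate $\bm w_i(k)$ and sets
\begin{align*}
\bm w_i(k+1)=\bm w_i(k)&-\beta_k\sum_{j}a_{ij}\bigl(\bm w_i(k)-\bm w_j(k)\bigr)\\
&-\alpha_k\g_i(k).
\end{align*}
In stacked form,
\begin{equation}\label{eq:alg}
\w_{k+1}=\bigl((I_n-\beta_k\Lap)\otimes I_d\bigr)\w_k-\alpha_k\g_k .
\end{equation}
The initial point is any fixed vector, or any random vector with finite second moment. Let $\F_k$ be generated by $\w_0,\dots,\w_k$. The average and the consensus error are $\bar\w_k=\J\w_k$ and $\tilde\w_k=\w_k-\bar\w_k$.

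\subsection{Assumptions}

\begin{assumption}\label{as:smooth}
Each $f_i$ has an $L$-Lipschitz gradient, and $F$ is bounded below.
\end{assumption}

\begin{lemma}\label{lem:descent}
For all $\x,\y\in\R^{nd}$,
\[
F(\y)\le F(\x)+\nabla F(\x)^\top(\y-\x)+\tfrac L2\|\y-\x\|^2 .
\]
\end{lemma}
\begin{proof}
The map $\nabla F$ is $L$-Lipschitz. Integrate it along the segment from $\x$ to $\y$.
\end{proof}

\begin{assumption}\label{as:steps}
For some $a,b,\varepsilon>0$,
\[
\alpha_k=\frac{a}{(\varepsilon k+1)^{\delta_2}},\qquad
\beta_k=\frac{b}{(\varepsilon k+1)^{\delta_1}},
\]
where $\delta_1>0$ and $\delta_1+\frac12<\delta_2\le1$.
\end{assumption}

Put $\gamma_k=\alpha_k/\beta_k$. Then $\sum\alpha_k=\infty$, while $\sum\alpha_k^2$ and $\sum\gamma_k^2$ are finite. Also $\beta_k\to0$ and $k\beta_k\to\infty$, and since $0<\delta_2-\delta_1<1$,
\begin{equation}\label{eq:ratio}
\frac{\gamma_{k+1}}{\gamma_k}\ge\frac{\varepsilon k+1}{\varepsilon k+\varepsilon+1}\ge1-\frac1{k+1}.
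\end{equation}

\begin{assumption}\label{as:graph}
The graph is undirected and connected.
\end{assumption}

\begin{lemma}\label{lem:contract}
If $\J\x=0$ and $0\le\beta\le1/\sigma$, then
\[
\bigl\|\bigl((I_n-\beta\Lap)\otimes I_d\bigr)\x\bigr\|\le(1-\lambda\beta)\|\x\| .
\]
\end{lemma}
\begin{proof}
On the kernel of $\J$, the symmetric matrix $\Lap\otimes I_d$ has all its eigenvalues in $[\lambda,\sigma]$.
\end{proof}

Connectedness gives $\lambda>0$.

\begin{assumption}\label{as:noise}
There is a constant $G$ such that, almost surely and for all $k$,
\[
\E[\g_k\mid\F_k]=\nabla F(\w_k),\qquad
\E[\|\g_k\|^2\mid\F_k]\le G^2 .
\]
\end{assumption}

By \eqref{eq:alg}, every $\w_k$ has a finite second moment. So $\nabla F(\bar\w_k)$ is square-integrable and, by Lemma~\ref{lem:descent} and the lower bound on $F$, the variable $F(\bar\w_k)$ is integrable.

\begin{proposition}\label{prop:implied}
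The hypotheses of \cite[Theorem~5]{GYBG} imply Assumptions~\ref{as:smooth}--\ref{as:noise}.
\end{proposition}
\begin{proof}
Assumptions~\ref{as:smooth} and~\ref{as:graph} and unbiasedness are among those hypotheses. The step-sizes there have $\varepsilon=1$, $0<3\delta_1<\delta_2\le1$ and $\delta_1+\delta_2>1$, so
\[
2(\delta_2-\delta_1)=(\delta_1+\delta_2)+(\delta_2-3\delta_1)>1 .
\]
It is also assumed there that $f_i$ is $L_i^0$-Lipschitz and that $\E[\|\g_k\|^2\mid\F_k]\le\bar\mu_{v_1}+\bar\mu_{v_2}\|\nabla F(\w_k)\|^2$. The first condition gives $\|\nabla f_i\|\le L_i^0$, so $G^2=\bar\mu_{v_1}+\bar\mu_{v_2}\sum_i(L_i^0)^2$ works.
\end{proof}

The restriction on $b$ and the Lipschitz Hessians (Assumptions~5 and~8 of~\cite{GYBG}) will not be used.

\section{Convergence Analysis}

Assumptions~\ref{as:smooth}--\ref{as:noise} are in force throughout. The proof follows the gradient at the network average,
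\[
\p_k=\J\nabla F(\bar\w_k).
\]
Theorem~\ref{thm:consensus} shows that the agents stay close to their average. Theorem~\ref{thm:sum} deduces that a weighted sum of the $\E\|\p_k\|^2$ is finite. Theorem~\ref{thm:main} bounds all future gradients by the tail of that sum.

\begin{theorem}\label{thm:consensus}
There is a constant $C$ with $\E\|\tilde\w_k\|^2\le C^2\gamma_k^2$ for all $k$. In particular, $\sum_k\E\|\tilde\w_k\|^2<\infty$.
\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

\begin{theorem}\label{thm:sum}
The series $\sum_k\alpha_k\E\|\p_k\|^2$ converges.
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

Theorem~\ref{thm:sum} by itself makes $\p_k$ small only along a subsequence. In one step, $\|\p_k\|$ changes by at most $L\alpha_k\|\g_k\|$. The resulting bound on the decrease of $\|\p_k\|^2$ is of order $\alpha_k\|\p_k\|$, which is not known to be summable. For $\|\p_k\|^3$ it is of order $\alpha_k\|\p_k\|^2$, which is exactly what Theorem~\ref{thm:sum} controls.

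\begin{theorem}\label{thm:main}
For every $k$,
\begin{equation}\label{eq:max}
\E\Bigl[\sup_{j\ge k}\|\p_j\|^3\Bigr]\le3LG\sum_{j\ge k}\alpha_j\E\|\p_j\|^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\lim_{k\to\infty}\E\Bigl[\sup_{j\ge k}\|\gF(\w_j)\|^2\Bigr]=0 .
\end{equation}
In particular, $\gF(\w_k)\to0$ in mean square and almost surely.
\end{theorem}
\begin{proof}
See Appendix~D.
\end{proof}

By Proposition~\ref{prop:implied}, the mean-square statement contains Theorem~5 of~\cite{GYBG}.

\begin{remark}
The other results of~\cite{GYBG} on the iterates also follow. The consensus rate $\E\|\tilde\w_k\|^2=O(k^{-\delta_2})$, their Theorem~1, holds because $2(\delta_2-\delta_1)>1\ge\delta_2$. The identity
\[
\w_{k+1}-\w_k=-\beta_k(\Lap\otimes I_d)\tilde\w_k-\alpha_k\g_k
\]
gives $\E\|\w_{k+1}-\w_k\|^2\le(C\sigma+G)^2\alpha_k^2$. This is summable, which is their Theorem~3. Inequality \eqref{eq:transfer} below and our Theorems~\ref{thm:consensus} and~\ref{thm:sum} give $\sum_k\alpha_k\E\|\gF(\w_k)\|^2<\infty$, their Theorem~4. Their Theorem~2 is an auxiliary estimate for the penalized objective, which we do not need.
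\end{remark}

\section{Application to Distributed Supervised Learning}

The experiments in~\cite{GYBG} use $\varepsilon=10^{-5}$, $\delta_1=1/3$ and $\delta_2=1$. These exponents miss the strict inequality $3\delta_1<\delta_2$ required there, but they satisfy Assumption~\ref{as:steps}. This observation concerns the step-sizes only: we do not claim that the two-layer network used in those experiments has a globally Lipschitz gradient.

For a non-convex model that meets all our assumptions, let $\bm\xi=(\bm x,y)$ and
\[
\ell(\bm w,\bm\xi)=H\bigl(s(\bm w^\top\bm x)-y\bigr),
\]
where $s$ is the logistic sigmoid and $H\ge0$ is a Huber loss. The derivative of $t\mapsto H(s(t)-y)$ is a product of two bounded Lipschitz functions. As the data set is finite, Assumption~\ref{as:smooth} holds, and so does Assumption~\ref{as:noise} when each agent draws a fresh uniform sample from its own data. Theorem~\ref{thm:main} therefore applies on any connected undirected graph, however the data are divided, although $\ell$ need not be twice differentiable.

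\section{Conclusion}

The mean-square convergence theorem of~\cite{GYBG} follows from one induction and two telescoping sums. Working with the cube of the gradient norm turns the usual weighted summability into a bound on the whole tail of the trajectory. This makes Hessian estimates, crossing arguments and martingale convergence unnecessary.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{A Useful Lemma}

\begin{lemma}\label{lem:cube}
Let $u_k,s_k\ge0$ satisfy $u_k-u_{k+1}\le s_k$ for all $k$, and let $\liminf_k u_k=0$. Then, for every $k$,
\[
\sup_{j\ge k}u_j^3\le3\sum_{i\ge k}u_i^2s_i .
\]
\end{lemma}
\begin{proof}
Since $t^3$ is convex on $[0,\infty)$,
\[
u_i^3-u_{i+1}^3\le3u_i^2(u_i-u_{i+1})\le3u_i^2s_i .
\]
Fix $j\ge k$, sum over $j\le i<m$, and let $m\to\infty$ along a subsequence on which $u_m\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:consensus}}

Let $e_k=(\E\|\tilde\w_k\|^2)^{1/2}$. Choose $K$ such that $\beta_k\le1/\sigma$ and $\lambda\beta_k/2\ge1/(k+1)$ for all $k\ge K$. Choose $C\ge2G/\lambda$ such that $e_k\le C\gamma_k$ for all $k\le K$. Since $\Lap\mathbf{1}_n=0$ and $\mathbf{1}_n^\top\Lap=0$, \eqref{eq:alg} gives
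\[
\tilde\w_{k+1}=\bigl((I_n-\beta_k\Lap)\otimes I_d\bigr)\tilde\w_k-\alpha_k(I-\J)\g_k .
\]
Suppose that $k\ge K$ and $e_k\le C\gamma_k$. Lemma~\ref{lem:contract} and Minkowski's inequality, followed by $\alpha_k=\beta_k\gamma_k$ and \eqref{eq:ratio}, yield
\begin{align*}
e_{k+1}&\le(1-\lambda\beta_k)C\gamma_k+G\alpha_k\\
&\le(1-\lambda\beta_k/2)\,C\gamma_k\le C\gamma_{k+1}.
\end{align*}
This completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:sum}}

Multiplying \eqref{eq:alg} by $\J$ gives $\bar\w_{k+1}=\bar\w_k-\alpha_k\J\g_k$. By Lemma~\ref{lem:descent},
\[
F(\bar\w_{k+1})\le F(\bar\w_k)-\alpha_k\p_k^\top\g_k+\tfrac L2\alpha_k^2\|\g_k\|^2 .
\]
The vector $\p_k$ is $\F_k$-measurable and $\p_k^\top\nabla F(\bar\w_k)=\|\p_k\|^2$. Hence
\begin{align*}
\E[\p_k^\top\g_k\mid\F_k]=\p_k^\top\nabla F(\w_k)
&\ge\|\p_k\|^2-L\|\p_k\|\,\|\tilde\w_k\|\\
&\ge\tfrac12\|\p_k\|^2-\tfrac{L^2}2\|\tilde\w_k\|^2 .
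\end{align*}
Taking expectations, we obtain
\begin{align*}
\alpha_k\E\|\p_k\|^2\le{}&2\,\E\bigl[F(\bar\w_k)-F(\bar\w_{k+1})\bigr]\\
&+L^2\alpha_k\E\|\tilde\w_k\|^2+LG^2\alpha_k^2 .
\end{align*}
Sum over $k$. The first term on the right telescopes, and $F$ is bounded below. The other two terms are summable by Theorem~\ref{thm:consensus} and Assumption~\ref{as:steps}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:sum}, $\sum_k\alpha_k\|\p_k\|^2$ is almost surely finite. As $\sum_k\alpha_k=\infty$, it follows that $\liminf_k\|\p_k\|=0$ almost surely. Moreover,
\[
\|\p_k\|-\|\p_{k+1}\|\le L\|\bar\w_{k+1}-\bar\w_k\|\le L\alpha_k\|\g_k\| .
\]
Lemma~\ref{lem:cube} therefore gives, almost surely,
\[
\sup_{j\ge k}\|\p_j\|^3\le3L\sum_{j\ge k}\alpha_j\|\p_j\|^2\|\g_j\| .
\]
Taking expectations term by term and using $\E[\|\g_j\|\mid\F_j]\le G$ proves \eqref{eq:max}. Finally,
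\begin{equation}\label{eq:transfer}
\|\gF(\w_j)\|\le\|\p_j\|+L\|\tilde\w_j\| ,
\end{equation}
so by Jensen's inequality
\begin{align*}
\E\Bigl[\sup_{j\ge k}\|\gF(\w_j)\|^2\Bigr]\le{}&2\Bigl(\E\Bigl[\sup_{j\ge k}\|\p_j\|^3\Bigr]\Bigr)^{2/3}\\
&+2L^2\sum_{j\ge k}\E\|\tilde\w_j\|^2 .
\end{align*}
The first term tends to zero by \eqref{eq:max} and Theorem~\ref{thm:sum}, and the second by Theorem~\ref{thm:consensus}. This proves \eqref{eq:main}, and with it mean-square convergence. The supremum in \eqref{eq:main} is nonincreasing in $k$, so its limit has mean zero and vanishes almost surely. \qed

\begin{thebibliography}{99}

\bibitem{GYBG} J.~George, T.~Yang, H.~Bai, and P.~Gurram, ``Distributed stochastic gradient method for non-convex problems with applications in supervised learning,'' arXiv:1908.06693, 2019.

\bibitem{ZY} J.~Zeng and W.~Yin, ``On nonconvex decentralized gradient descent,'' \emph{IEEE Trans. Signal Process.}, vol.~66, no.~11, 2018.

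\bibitem{BCN} L.~Bottou, F.~E. Curtis, and J.~Nocedal, ``Optimization methods for large-scale machine learning,'' \emph{SIAM Rev.}, vol.~60, no.~2, 2018.

\bibitem{GG} J.~George and P.~Gurram, ``Distributed deep learning with event-triggered communication,'' arXiv:1909.05020, 2019.

\bibitem{BJ} P.~Bianchi and J.~Jakubowicz, ``Convergence of a multi-agent projected stochastic gradient algorithm for non-convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~2, 2013.

\bibitem{TT} T.~Tatarenko and B.~Touri, ``Non-convex distributed optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, 2017.

\bibitem{Lian} X.~Lian, C.~Zhang, H.~Zhang, C.-J. Hsieh, W.~Zhang, and J.~Liu, ``Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2017.

\bibitem{WP} Y.~Wang and H.~V. Poor, ``Decentralized stochastic optimization with inherent privacy protection,'' arXiv:2205.03884, 2022.

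\bibitem{SMPK} B.~Swenson, R.~Murray, H.~V. Poor, and S.~Kar, ``Distributed stochastic gradient descent: Nonconvexity, nonsmoothness, and convergence to local minima,'' arXiv:2003.02818, 2020.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM J. Optim.}, vol.~10, no.~3, 2000.

\bibitem{Orabona} F.~Orabona, ``Almost sure convergence of SGD on smooth non-convex functions,'' blog post, parameterfree.com, 2020.

\bibitem{AIS} Ya.~I. Alber, A.~N. Iusem, and M.~V. Solodov, ``On the projected subgradient method for nonsmooth convex optimization in a Hilbert space,'' \emph{Math. Program.}, vol.~81, 1998.

\bibitem{Mairal} J.~Mairal, ``Stochastic majorization-minimization algorithms for large-scale optimization,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2013.

\bibitem{LM} X.~Li and A.~Milzarek, ``A unified convergence theorem for stochastic optimization methods,'' arXiv:2206.03907, 2022.

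\bibitem{Louzi} A.~Louzi, ``Stochastic gradient descent revisited,'' arXiv:2412.06070, 2024.

\bibitem{ML} A.~Mukherjee and J.~Liu, ``Almost sure convergence analysis of stochastic gradient methods with clipping and additive noise,'' arXiv:2609.12119, 2026.

\bibitem{Chung} K.~L. Chung, ``On a stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol.~25, no.~3, 1954.

\bibitem{Tao} G.~Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~5, p.~698, 1997.

\bibitem{FW} B.~Farkas and S.-A. Wegner, ``Variations on Barb\u{a}lat's lemma,'' \emph{Amer. Math. Monthly}, vol.~123, no.~8, 2016; arXiv:1411.1611.

\end{thebibliography}

\end{document}
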